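\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\dist}{\mathrm{dist}}

\title{How Many Examples Does a Sensing Budget Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When sensors share a resource, a learner has to choose both a linear rule and a division of the resource. Richman and Mannor observed that a smaller budget should make this choice learnable from fewer examples. We determine the worst-case number of examples up to constant factors, for clean training data, independent Gaussian test noise, $\E\|x\|_2^2\le1$ and small excess risk $\epsilon$. For classification with $d$ interchangeable sensors and \emph{any} relation between resource and noise, the number is $\Theta((1+C)/\epsilon^2)$, where $C$ is the Shannon capacity of the sensors with each precision capped at $d$. For square loss and sub-Gaussian data we solve every power law. When the variance is inverse to the resource, a budget $R\ge3$ and $d\ge2$ features require $\Theta(\min\{d/\epsilon,\,R^{1/2}/\epsilon^{3/2},\,R^{2/3}/\epsilon^{4/3}\})$ examples. Empirical risk minimization attains all of these bounds.
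\end{abstract}

\section{Introduction}

A deployed classifier seldom sees exact features. Its sensors draw on a limited supply of power, time or bits, and a feature that receives a small share is measured poorly. Richman and Mannor \cite{RM} proposed to learn the shares together with the classifier, by minimizing on a clean training set the loss that will be suffered under test noise.

In Section 2.1 of their paper they point out a statistical consequence. If the noise variance is inverse to the resource, the optimal allocation turns the square loss into a lasso objective, and a smaller budget $R$ means a stronger penalty. Norm-based generalization bounds \cite{KST} then suggest that a poorer system needs a smaller training set. The relevant $\ell_1$ radius is $\sqrt R$, so such bounds ask for at least order $R/\epsilon^2$ examples to reach excess risk $\epsilon$. The argument concerns a single noise law, and no lower bound accompanies it.

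We ask how far this can be improved. For classification the answer does not depend on a norm. View the sensors as a communication channel from the clean features to the measured ones. Under a second moment bound, and for interchangeable sensors, the capacity of this channel takes the place of the VC dimension in both the upper and the lower bound. For the law above it is of order $\min\{d,\sqrt R\}$. For square loss the dependence on $\epsilon$ improves too, and the same law lies on the boundary between a $1/\epsilon$ regime and a $1/\epsilon^2$ regime.

{\bf Related works.} Penalties of the form $\inf_p\sum_jw_j^2/p_j$ are familiar in structured sparsity \cite{MMP}, and Maurer and Pontil \cite{MP} give dimension-free bounds for related norms. Those bounds scale with the norm of the weights. For a fixed Euclidean geometry, Sabato, Srebro and Tishby \cite{SST} replace the norm by a margin-adapted dimension, up to logarithmic factors. We borrow their split of a classifier into a low-dimensional part and a small remainder. Here the geometry is itself learned, so the low-dimensional part varies with the allocation. Mutual information has been linked to generalization in work on the information bottleneck \cite{IB}. We know of no earlier two-sided characterization for a learned allocation.

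When the classifiers form an $\ell_1$ ball, the quantity $\sqrt R$ can be anticipated from estimates of shattering dimensions \cite{MS} and of the entropy of convex hulls \cite{BP}. Such entropy estimates have been applied to the lasso \cite{GL}, and they account for the exponent $3/2$ in our upper bound. The exponent $4/3$ uses in addition that the penalty is part of the risk. The contrast between $1/\epsilon$ and $1/\epsilon^2$ for convex and non-convex classes goes back to \cite{LBW}, and fast rates for strongly convex penalized objectives to \cite{SSS}. Our proofs use Maurey's sampling argument \cite{Pisier}, localization as in \cite{LM}, and Assouad's method.

Recent work on paid features \cite{MJC,KJY} studies online prediction in which one payment sets the quality of the whole feature vector. Its main concern is the growth of regret with time. Ours is the dependence on a budget that is divided among arbitrarily many features.

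{\bf Contributions.} In the model of Section \ref{sec:class} we prove the following.
\begin{itemize}
\item For any set of feasible allocations, the excess classification error of empirical risk minimization on $n$ examples is $O(\sqrt{(1+C)/n})$, with no logarithmic factor.
\item For interchangeable sensors and $n\ge1+C$, every learner has worst-case excess error of this order, whatever the noise law.
\item For square loss, sub-Gaussian data and variance $r^{-\alpha}$, we give matching upper and lower bounds on the sample complexity for each $\alpha>0$.
\end{itemize}

Section \ref{sec:class} treats classification and works out examples. Section \ref{sec:square} treats the square loss, and Section \ref{sec:conc} lists what remains open. The proofs are collected in the appendix.

\section{Sample complexity: Classification}\label{sec:class}

The learner receives $n$ independent clean copies $(X_i,Y_i)$ of $(x,y)\in\R^d\times\{-1,1\}$. We assume only that $\E\|x\|_2^2\le1$, the scale used in Sections 4 and 5 of \cite{RM}. At test time the features are $x+\delta$, where the $\delta_j\sim N(0,\sigma(r_j)^2)$ are independent of each other and of $(x,y)$. The allocation satisfies $r\ge0$ and $\sum_jr_j\le R$.

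An allocation matters only through the precisions $p_j=1/\sigma(r_j)^2$. We therefore describe the sensors by a nonempty set $\cP\subseteq[0,\infty)^d$ of feasible precision vectors. This also covers integer constraints and several kinds of resource. The sensors are \emph{interchangeable} if $\cP$ is closed under permutations of coordinates, as it is when all sensors obey the same law.

The noise in the score $w^\top(x+\delta)$ has variance
\[
\sigma(w,p)^2=\sum_{j=1}^d w_j^2/p_j .
\]
A feature with $p_j=0$ is unavailable and must have $w_j=0$, and we read $0/0$ as $0$. Let $\err(w,b,p)$ be the probability that $\mathrm{sign}(w^\top(x+\delta)+b)\ne y$. For $w\ne0$,
\[
\err(w,b,p)=\E\,\Phi\!\left(-\frac{y(w^\top x+b)}{\sigma(w,p)}\right),
\]
where $\Phi$ is the standard normal distribution function. Let $\err^*$ be the infimum over $w$, $b$ and $p\in\cP$, and let $\widehat\err$ be the error under the empirical distribution. Minimizing $\widehat\err$ is problem (1) of \cite{RM} with the zero-one loss.

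Write $\bar p_j=\min\{p_j,d\}$ and define the \emph{capacity}
\begin{equation}\label{eq:cap}
C=\sup\Big\{\sum_{j=1}^d\log(1+v_j\bar p_j)\;:\;p\in\cP,\ v\ge0,\ \sum_{j=1}^dv_j\le1\Big\}.
\end{equation}
Apart from a factor of two, this is the Shannon capacity of $d$ parallel Gaussian channels with precisions $\bar p_j$ and unit total power, maximized over the allocation. Note that $C\le d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless we say otherwise.

\begin{theorem}\label{th:class}
Let $d,n\ge1$.
\begin{enumerate}
\item[(i)] For every $\cP$ and every distribution with $\E\|x\|_2^2\le1$, a triple that minimizes $\widehat\err$ to within $1/n$ satisfies
\[
\E\,\err(\hat w,\hat b,\hat p)-\err^*\lesssim\sqrt{(1+C)/n}.
\]
\item[(ii)] Suppose that the sensors are interchangeable. For every learner there is a distribution with $\|x\|_2=1$ on which its expected error exceeds $\err^*$ by at least
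\[
c\,\min\big\{1,\sqrt{(1+C)/n}\big\},
\]
where $c>0$ is absolute. This holds even if the learner outputs a non-linear classifier and is tested on clean features.
\end{enumerate}
\end{theorem}

For interchangeable sensors and small $\epsilon$, order $(1+C)/\epsilon^2$ examples are thus necessary and sufficient. Since $C$ is nondecreasing in $R$, this confirms the observation of \cite{RM}, up to constants, for every noise law. The law need not be convex, monotone or continuous.

\begin{remark}\label{rem:asym}
If the sensors are not interchangeable, part (ii) holds with $(1+C)/(1+\log d)$ in place of $1+C$.
\end{remark}

\subsection{Examples}

\paragraph{Example 1: Power laws}
Let $\sigma(r)^2=r^{-\alpha}$ with $\alpha>0$. The inequality $\log(1+z)\le(1+\alpha)z^{1/(1+\alpha)}$ and H\"older's inequality give
\begin{equation}\label{eq:power}
C\le(1+\alpha)\sum_jv_j^{1/(1+\alpha)}r_j^{\alpha/(1+\alpha)}\le(1+\alpha)R^{\alpha/(1+\alpha)},
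\end{equation}
where $(v,r)$ attains the supremum. Now let $R\ge1$ and $s=\min\{d,R^{\alpha/(1+\alpha)}\}$. Dividing power and resource evenly among $\lfloor s\rfloor$ features gives $C\ge\lfloor s\rfloor\log2$. Hence $C\asymp s$, with constants depending on $\alpha$. The laws $\sigma=1/\sqrt r$ and $\sigma=1/r$ of \cite{RM} require order
\[
\min\{d,R^{1/2}\}/\epsilon^2\qquad\text{and}\qquad\min\{d,R^{2/3}\}/\epsilon^2
\]
examples. The largest values of $\|w\|_2^2/\sigma(w,p)^2$, which govern norm-based bounds, are $R$ and $R^2$.

\paragraph{Example 2: Uniform allocation}
Let $\sigma=1/\sqrt r$ and fix $r_j=R/d$. Then $C=d\log(1+\min\{R/d^2,1\})\asymp\min\{d,R/d\}$. Comparison with Example 1 gives the statistical price of optimizing the allocation. At $R=d$, approaching the best uniformly allocated classifier takes order $1/\epsilon^2$ examples, while approaching the joint optimum takes order $\sqrt d/\epsilon^2$.

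\paragraph{Example 3: A budget of bits}
The Gaussian model of quantization in \cite{RM} has $\sigma(r)=2^{-r}$ with integers $r_j\ge1$. Let $d\ge2$, and suppose that $B=R-d\le\sqrt d$ bits are spare. Since $\log(1+v4^r)\le4v+(r-1)\log4$, we have $C\le4+B\log4$. Conversely, let $b=\lceil\log_4d\rceil$. If $B<b$, give all spare bits to one feature, so that $C\ge B\log4$. Otherwise give $b$ spare bits to each of $\lfloor B/b\rfloor$ features, so that $C\ge\lfloor B/b\rfloor\log(1+\sqrt d)\gtrsim B$. The sample complexity is therefore of order $(1+B)/\epsilon^2$, while norm-based bounds grow like $4^B$.

\section{Sample complexity: Square loss}\label{sec:square}

We turn to the loss for which the observation in \cite{RM} was made. Let $\sigma(r)^2=r^{-\alpha}$, allow real labels, and omit the intercept. The test risk is
\[
L(w,r)=\E(w^\top x-y)^2+\sum_{j=1}^dw_j^2r_j^{-\alpha}.
\]
Fix $\kappa\ge2$ and consider all distributions with
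\begin{equation}\label{eq:subg}
\begin{gathered}
\E\|x\|_2^2\le1,\qquad\E y^2\le1,\qquad\|y\|_{\psi_2}\le\kappa,\\
\|w^\top x\|_{\psi_2}\le\kappa\,(\E(w^\top x)^2)^{1/2}\quad\text{for all }w,
\end{gathered}
\end{equation}
where $\|Z\|_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$. Binary labels and arbitrarily correlated features are allowed. Let $n^*(\epsilon)$ be the least sample size at which some learner outputs a feasible pair with $L(\hat w,\hat r)\le\min L+\epsilon$, with probability at least $3/4$ under each such distribution.

\begin{theorem}\label{th:square}
Let $d\ge2$, $R\ge3$ and $s=\min\{d,R^{\alpha/(1+\alpha)}\}$. There is $\epsilon_0(\alpha)>0$ such that for $0<\epsilon\le\epsilon_0(\alpha)$,
\[
n^*(\epsilon)\asymp
\begin{cases}
s/\epsilon,&0<\alpha<1,\\[2pt]
\min\big\{d/\epsilon,\ R^{1/2}/\epsilon^{3/2},\ R^{2/3}/\epsilon^{4/3}\big\},&\alpha=1,\\[2pt]
s/\epsilon^2,&\alpha>1.
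\end{cases}
\]
The constants depend only on $\alpha$ and $\kappa$. The upper bounds are attained by minimizing the empirical version of $L$. The lower bounds hold already for jointly Gaussian $(x,y)$.
\end{theorem}

At fixed accuracy all three cases are again of the order of the capacity. For $\alpha=1$ and large $d$, the attainable excess risk falls like $R^{1/3}n^{-2/3}$ until $n\asymp R^2$, and like $R^{1/2}n^{-3/4}$ afterwards.

The three cases differ in how they treat features of nearly equal value. For $\alpha<1$ it pays to spread the resource over such features, so the optimum is stable. For $\alpha>1$ it can pay to concentrate, and the learner has to select. At $\alpha=1$ the penalty is indifferent. The optimum is then held in place only by the variance of the features, which shrinks as more of them compete.

\section{Conclusion}\label{sec:conc}

For linear classifiers, Gaussian noise and interchangeable sensors, the worst-case statistical cost of a budget is the capacity that it buys. For square loss and power laws, we also found the exact dependence on the accuracy.

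The results are statistical. The empirical problem is convex for square loss with $\alpha\le1$, and we claim no efficient algorithm in the other cases. We have not treated the hinge loss or adversarial disturbances. It also remains to close the logarithmic gap of Remark \ref{rem:asym}, and to extend Theorem \ref{th:square} beyond power laws.

\section{Appendix}

For a bounded set $T$ in Euclidean space let $G(T)=\E\sup_{v\in T}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. Unmarked norms are Euclidean, and $\Pi_V$ is the orthogonal projection onto $V$. Besides standard symmetrization, Gaussian concentration and Pinsker's inequality, we use three published results.

\begin{itemize}
\item[(F1)] \emph{Majorizing measures} \cite{Tal}. We have $G(T)\asymp\inf\sup_{v\in T}\sum_{i\ge0}2^{i/2}\dist(v,T_i)$. The infimum is over sets $T_i\subseteq T$ with $|T_0|=1$ and $|T_i|\le2^{2^i}$.
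\item[(F2)] \emph{Covering numbers} \cite{Hau}. A class of $[0,1]$-valued functions of pseudo-dimension at most $m\ge1$ contains, for every probability measure and $0<t\le1$, a $t$-net in $L_2$ of size at most $(6/t)^{2m}$.
\item[(F3)] \emph{Quadratic processes} (\cite{Dir}, combined with (F1)). Let $Z_1,\dots,Z_n$ be independent copies of a vector $Z$ with $\|\langle Z,v\rangle\|_{\psi_2}\le\kappa'\|v\|$ for all $v$. Let $T$ contain $0$ and lie in the ball of radius $2$, and let $1+G(T)\le\sqrt n$. With probability at least $3/4$,
\[
\dev(T):=\sup_{v\in T}\Big|\frac1n\sum_{i=1}^n\langle Z_i,v\rangle^2-\E\langle Z,v\rangle^2\Big|\lesssim\kappa'^2\,\frac{1+G(T)}{\sqrt n}.
\]
\end{itemize}

\paragraph{Proof of Theorem \ref{th:class}(i)}
Put
\[
\cW=\{w:\sigma(w,p)\le1\text{ for some }p\in\cP\},\qquad k=\lfloor2C\rfloor+1.
\]
The first lemma shows that the capacity controls the geometry of $\cW$.

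\begin{lemma}\label{lem:geo}
Let $A$ be a matrix with $d$ columns and Frobenius norm at most $1$.
\begin{enumerate}
\item[(a)] There are at most $e^{9k}$ subspaces, each of dimension at most $5k$, such that every $Aw$ with $w\in\cW$ is within distance $3$ of one of them.
\item[(b)] $G(\{Aw:w\in\cW,\ \|Aw\|\le3\})\lesssim\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k\ge d$, both claims follow from $\mathrm{rank}\,A\le k$. Let $k<d$. Order the columns $\phi_j$ by decreasing norm, so that $\|\phi_j\|^2\le1/j$. Relabelling the coordinates does not change $C$. Give index $j$ the cost $\ell_j=1+\log(1+j/k)$, and let $\ell(S)=\sum_{j\in S}\ell_j\ge|S|$. Then
\begin{equation}\label{eq:kraft}
\sum_{S\subseteq\{1,\dots,d\}}e^{-2\ell(S)}=\prod_j(1+e^{-2\ell_j})\le\exp\Big(\sum_{j\ge1}(1+j/k)^{-2}\Big)\le e^k.
\end{equation}

Fix $w$ and $p\in\cP$ with $\sigma(w,p)\le1$, and let $J=\{j:p_j>k\}$. If $|J|\ge k$, placing power $1/k$ on $k$ members of $J$ gives $C\ge k\log2>C$, which is impossible. So $|J|<k$. Placing power $1/k$ on every member of $J$ now gives $\sum_{j\in J}\log(1+\bar p_j/k)\le C$. Write
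\[
Aw=u+Aw',\qquad u=\sum_{j\in J}w_j\phi_j,
\]
where $w'$ is the part of $w$ outside $J$. Since $p_j\le k$ there, $\|w'\|^2\le k$.

Draw $S\subseteq J$ by keeping each $j$ independently with probability $\pi_j=\min\{1,p_j/j\}$. Let $\tilde u=\sum_{j\in S}w_j\phi_j/\pi_j$. Then
\begin{equation}\label{eq:maurey}
\E_S\tilde u=u,\qquad\E_S\|\tilde u-u\|^2=\sum_{j\in J}w_j^2\|\phi_j\|^2\Big(\frac1{\pi_j}-1\Big)\le\sum_{j\in J}\frac{w_j^2}{p_j}\le1.
\end{equation}
We have $\pi_jj=\min\{j,p_j\}\le\bar p_j$, and $\pi\log(1+z)\le\log(1+\pi z)$ for $\pi\in[0,1]$. Hence
\begin{equation}\label{eq:cost}
\E_S\,\ell(S)\le\sum_{j\in J}\big(1+\log(1+\bar p_j/k)\big)\le k+C\le2k.
\end{equation}
Let $V_0$ be spanned by the $k$ leading left singular vectors of $A$, or by all of them if there are fewer. The operator norm of $(I-\Pi_{V_0})A$ is at most $1/\sqrt k$. Let $V_S=\mathrm{span}\{\phi_j:j\in S\}$.

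(a) By (\ref{eq:maurey}) and (\ref{eq:cost}), some outcome has $\ell(S)/(2k)+\|\tilde u-u\|^2\le2$. For this outcome $\ell(S)\le4k$, and
\[
\dist(Aw,V_0+V_S)\le\|u-\tilde u\|+\|(I-\Pi_{V_0})Aw'\|\le\sqrt2+1.
\]
The subspace $V_0+V_S$ has dimension at most $5k$. By (\ref{eq:kraft}), at most $e^{9k}$ sets have $\ell(S)\le4k$.

(b) The component in $V_0$ contributes at most $3\sqrt k$ to the width. We may therefore replace $A$ by $(I-\Pi_{V_0})A$, which preserves the bounds on the columns. Now $\|Aw'\|\le1$. So $\|Aw\|\le3$ implies $\|u\|\le4$ and $\E_S\|\tilde u\|^2\le17$. Define
\[
\Lambda=\max_{S\subseteq\{1,\dots,d\}}\big(\|\Pi_{V_S}g\|^2-10\,\ell(S)\big)\ge0.
\]
Since $\E\exp(\|\Pi_{V_S}g\|^2/4)\le2^{|S|/2}\le e^{\ell(S)/2}$, inequality (\ref{eq:kraft}) gives $\E e^{\Lambda/4}\le e^k$, and so $\E\Lambda\le4k$. For each fixed $g$, the Cauchy--Schwarz inequality and (\ref{eq:cost}) give
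\[
\langle g,Aw\rangle=\E_S\langle\Pi_{V_S}g,\tilde u\rangle+\langle A^\top g,w'\rangle\le\sqrt{17(20k+\Lambda)}+\sqrt k\,\|A^\top g\|.
\]
The right side does not depend on $w$ or $p$. Its mean is $O(\sqrt k)$, because $\E\|A^\top g\|^2\le1$.
\end{proof}

The second lemma passes through $\Phi$, applied coordinatewise, without losing a logarithm.

\begin{lemma}\label{lem:comp}
Let $V\subseteq\R^n$ be a subspace of dimension $m\ge1$ and let $\cF\subseteq\R^n$ be bounded. The set $T=\{n^{-1/2}\Phi(h+\sqrt nf):h\in V,\ f\in\cF\}$ satisfies $G(T)\lesssim\sqrt m+G(\cF)$.
\end{lemma}

\begin{proof}
By (F1), choose admissible sets $\cF_i\subseteq\cF$ such that $\sum_i2^{i/2}\dist(f,\cF_i)\lesssim G(\cF)$ for all $f\in\cF$. For fixed $f$, view $\{\Phi(h+\sqrt nf):h\in V\}$ as a class of functions on $\{1,\dots,n\}$. Its pseudo-dimension is at most $m$, since adding a fixed function and applying an increasing map cannot raise it. By (F2), it has a net of at most $2^{2^i}$ members and radius $t_i=6\cdot2^{-2^i/(2m)}$ under the uniform measure. If $t_i>1$, one member suffices.

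Let $T_{i+1}$ be the union of these nets over $f\in\cF_i$, scaled by $n^{-1/2}$. Then $|T_{i+1}|\le2^{2^{i+1}}$. Let $T_0$ be any single point of $T$. Since $\Phi$ is $1$-Lipschitz, the point $v\in T$ given by $(h,f)$ has $\dist(v,T_{i+1})\le\dist(f,\cF_i)+t_i$. The diameter of $T$ is at most $1$, and $\sum_i2^{i/2}t_i\lesssim\sqrt m$. Applying (F1) to $T$ proves the lemma.
\end{proof}

We now prove part (i). Every classifier with $w\ne0$ can be rescaled so that $\sigma(w,p)=1$. Its loss at $(x,y)$ is then $(1+y)/2-y\,\Phi(w^\top x+b)$ with $w\in\cW$. The losses of the two constant classifiers are the limits at $w=0$, $b\to\pm\infty$. Let
\[
T=\big\{n^{-1/2}\big(\Phi(w^\top X_i+b)\big)_{i\le n}:w\in\cW,\ b\in\R\big\}.
\]
Symmetrization, followed by comparison of Rademacher and Gaussian averages, gives
\begin{equation}\label{eq:sym}
\E\,\err(\hat w,\hat b,\hat p)-\err^*\le\frac1n+\E\sup(\err-\widehat\err)\lesssim\frac1n+\frac{\E\,G(T)}{\sqrt n}.
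\end{equation}
Fix the sample and let $\tau^2=\max\{1,\frac1n\sum_i\|X_i\|^2\}$. The matrix $A$ with rows $X_i^\top/(\tau\sqrt n)$ has Frobenius norm at most $1$. For each subspace $V$ from Lemma \ref{lem:geo}(a), put
\[
\cF_V=\{(I-\Pi_V)Aw:w\in\cW,\ \|(I-\Pi_V)Aw\|\le3\}.
\]
Lemma \ref{lem:geo}(b), applied to $(I-\Pi_V)A$, gives $G(\cF_V)\lesssim\sqrt k$.

Every score vector $\tau\sqrt nAw+b\mathbf1$ lies in $(V+\R\mathbf1)+\sqrt n\,\tau\cF_V$ for some $V$. By Lemma \ref{lem:comp}, $T$ is therefore covered by at most $e^{9k}$ subsets of the unit ball, each of width $O(\tau\sqrt k)$. The supremum of $\langle g,\cdot\rangle$ over each subset is $1$-Lipschitz in $g$. By Gaussian concentration, taking the union adds at most $\sqrt{18k}$ to the largest width. Thus $G(T)\lesssim\tau\sqrt k$. Since $\E\tau^2\le2$, inequality (\ref{eq:sym}) completes the proof. \qed

\paragraph{Proof of Theorem \ref{th:class}(ii) and Remark \ref{rem:asym}}
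We first find order $1+C$ points on which every labelling survives the noise.

\begin{lemma}\label{lem:shatter}
For interchangeable sensors there are $D\ge(1+C)/5$ unit vectors $z_1,\dots,z_D$ with the following property. For each $\theta\in\{-1,1\}^D$, some feasible $(w,b,p)$ assigns to each $z_i$ the label $\theta_i$ with probability at least $\Phi(1)$.
\end{lemma}

\begin{proof}
If $C\le4$, take one point and the constant classifiers. Otherwise choose $p$ and $v$ of value at least $C-1$ in (\ref{eq:cap}), and put $a_j=v_j\bar p_j$. Let $\varphi(a)=a$ for $a\le1$ and $\varphi(a)=1+\log a$ for $a\ge1$. Then $\varphi(a)\ge\log(1+a)$.

Whenever $a_i,a_j\in(0,1)$ with $i\ne j$ and $\bar p_i\ge\bar p_j$, move power from $j$ to $i$ until $a_i=1$ or $a_j=0$. This does not decrease $\sum_j\varphi(a_j)$. At the end at most one $a_j$ lies in $(0,1)$, so the set $I=\{j:a_j\ge1\}$ satisfies
\begin{equation}\label{eq:round}
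\sum_{j\in I}(1+\log a_j)\ge C-2.
\end{equation}
For $j\in I$ let $m_j=1+\lfloor\log_2a_j\rfloor$ and $N_j=2^{m_j-1}\le a_j$. Since $1+\log a_j\le2m_j$, we have
\[
D:=\sum_{j\in I}m_j\ge\frac{C-2}2\ge\frac{1+C}5,\qquad\sum_{j\in I}N_j\le d,\qquad\sum_{j\in I}\frac{N_j}{p_j}\le1.
\]

Reserve disjoint blocks of $N_j$ features, one for each $j\in I$. Index the features of block $j$ by the patterns $\omega\in\{-1,1\}^{m_j}$ with $\omega_1=1$. Block $j$ carries $m_j$ points. The $l$th point has value $\omega_l/\sqrt{N_j}$ at feature $\omega$ and vanishes outside the block, so it is a unit vector.

Given $\theta$, the labels in block $j$ equal $\pm\omega$ for one feature $\omega$. Give that feature the weight $\pm\sqrt{N_j}$, and set all other weights and $b$ to zero. Permute $p$ so that the chosen feature of block $j$ has precision $p_j$. Then $w^\top z_i=\theta_i$ for all $i$, and the score noise has variance $\sum_jN_j/p_j\le1$.
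\end{proof}

Let $\beta=\frac14\min\{1,\sqrt{D/n}\}$ and draw $\theta$ uniformly. Let $x$ be uniform on the $z_i$, with $\Pr(y=\theta_i\mid x=z_i)=(1+\beta)/2$. By the lemma,
\[
\err^*\le\tfrac12-\beta\big(\Phi(1)-\tfrac12\big)\le\tfrac12-0.34\beta.
\]
Let $\zeta_i\in[-1,1]$ be the mean prediction of the learned rule at $z_i$. Its error is $\frac12-\frac\beta{2D}\sum_i\theta_i\zeta_i$. Flipping $\theta_i$ changes the law of the sample by Kullback--Leibler divergence $\frac nD\beta\log\frac{1+\beta}{1-\beta}\le3n\beta^2/D\le3/16$. By Pinsker's inequality, $\E\,\theta_i\zeta_i\le\sqrt{3/32}<0.31$. The excess error averaged over $\theta$ is thus at least $(0.34-0.155)\beta$, which proves part (ii).

For Remark \ref{rem:asym}, let block $j$ be feature $j$ alone, with $m_j=N_j=1$. No permutation is needed. Since $a_j\le d$, (\ref{eq:round}) gives $D\ge(C-2)/(1+\log d)$ when $C>4$, and the rest is unchanged. \qed

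\paragraph{Proof of Theorem \ref{th:square}: upper bounds}
From here on, constants may depend on $\alpha$ and $\kappa$, and $\epsilon\le1$. Let $q=2/(1+\alpha)$. By H\"older's inequality, the best allocation for $w$ has $r_j\propto|w_j|^q$. Hence
\[
F(w):=\min_rL(w,r)=\E(w^\top x-y)^2+\Omega(w),\qquad\Omega(w)=\|w\|_q^2/R^\alpha,
\]
and $\cW=\{w:\Omega(w)\le1\}$. Let $w^*$ minimize $F$, and let $\hat w$ minimize its empirical version $\hat F$. Note that $F(w^*)\le F(0)\le1$.

The matrix $A=(\E xx^\top)^{1/2}$ has Frobenius norm at most $1$. Let $z=A^+x$, where $A^+$ is the pseudo-inverse, so that $w^\top x=\langle Aw,z\rangle$ almost surely. The residual $\xi=y-w^{*\top}x$ has $\E\xi^2\le1$. Hence $\|Aw^*\|\le2$ and $\|\xi\|_{\psi_2}\le3\kappa$. So (F3) applies to both $Z=(z,y)$ and $Z=(z,\xi)$, with $\kappa'=4\kappa$.

\medskip\noindent\emph{The case $\alpha>1$.}
Let $N(w)=\|Aw\|^2+\Omega(w)$, which is at most $2(1+F(w))$. Take $Z=(z,y)$ and $T=\{(Aw,t):N(w)\le1,\ |t|\le1\}$. Lemma \ref{lem:geo}(b) and Example 1 give $G(T)\lesssim\sqrt s$. By homogeneity, every $w$ satisfies
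\[
|\hat F(w)-F(w)|\le\dev(T)\max\{1,N(w)\}\le2\,\dev(T)\,(1+F(w)).
\]
When $\dev(T)\le1/4$, this implies $F(\hat w)-F(w^*)\le16\,\dev(T)$. By (F3), order $s/\epsilon^2$ examples suffice.

\medskip\noindent\emph{The case $\alpha\le1$.}
Now $F$ and $\hat F$ are convex. Write $\Delta=w-w^*$. Convexity of $\Omega$ and optimality of $w^*$ give
\begin{equation}\label{eq:curv}
F(w)-F(w^*)\ge\|A\Delta\|^2.
\end{equation}
So the set $K=\{A\Delta/\sqrt\epsilon:F(w)-F(w^*)\le\epsilon\}$ lies in the unit ball. Take $Z=(z,\xi)$ and $T=K\times\{-1,0,1\}$.

Suppose that $F(\hat w)-F(w^*)>\epsilon$. Some $w$ between $w^*$ and $\hat w$ then has $F(w)-F(w^*)=\epsilon$ and $\hat F(w)\le\hat F(w^*)$. With $v=A\Delta/\sqrt\epsilon\in K$, the difference of the two square losses is
\[
\epsilon\langle z,v\rangle^2-\frac{\sqrt\epsilon}2\Big[(\langle z,v\rangle+\xi)^2-(\langle z,v\rangle-\xi)^2\Big].
\]
Its true and empirical means differ by at least $\epsilon$, so $\epsilon\le(\epsilon+\sqrt\epsilon)\,\dev(T)$. This forces $\dev(T)\ge\sqrt\epsilon/2$. By (F3), order $(1+G(K)^2)/\epsilon$ examples therefore suffice. It remains to bound $G(K)$.

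For $\alpha<1$ we have $1<q<2$, and $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ \cite{BCL}. Thus $F(w)-F(w^*)\ge\|A\Delta\|^2+(q-1)\Omega(\Delta)$. Lemma \ref{lem:geo}(b), applied to $\sqrt{q-1}\,K$, gives $G(K)^2\lesssim s$.

For $\alpha=1$ we have to show that
\begin{equation}\label{eq:target}
G(K)^2\lesssim\min\{d,\ \sqrt{R/\epsilon},\ R^{2/3}\epsilon^{-1/3}\}.
\end{equation}
The first bound is immediate. With budget $\beta^2$, the set $\cW$ is the $\ell_1$ ball of radius $\beta$. So Lemma \ref{lem:geo}(b) and (\ref{eq:power}) give, for every $A'$ of Frobenius norm at most $1$,
\begin{equation}\label{eq:l1}
G(\{A'v:\|v\|_1\le\beta,\ \|A'v\|\le1\})^2\lesssim1+\beta.
\end{equation}
Let $\gamma=\E[\xi x]$ and $\mu=\|w^*\|_1/R$. Then $\|\gamma\|\le1$ by Cauchy--Schwarz, and $\mu\le R^{-1/2}$ because $\Omega(w^*)\le1$. Optimality of $w^*$ means that $|\gamma_j|\le\mu$ and $\gamma_jw_j^*=\mu|w_j^*|$ for all $j$. Expanding $F$ around $w^*$ gives
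\begin{equation}\label{eq:excess}
F(w)-F(w^*)=\|A\Delta\|^2+2\sum_j(\mu|w_j|-\gamma_jw_j)+\frac{(\|w\|_1-\mu R)^2}R,
\end{equation}
in which every term is nonnegative.

Suppose that this excess is at most $\epsilon$. The last term gives $\|\Delta\|_1\le2\mu R+\sqrt{R\epsilon}$. By (\ref{eq:l1}),
\[
G(K)^2\lesssim\sqrt R+\mu R/\sqrt\epsilon.
\]
This proves the second bound in (\ref{eq:target}). It also proves the third when $\mu\le\epsilon^{1/6}R^{-1/3}$.

For larger $\mu$, let $H=\{j:|\gamma_j|>\mu/2\}$. This set contains the support of $w^*$, and $|H|\le4/\mu^2$. The middle term of (\ref{eq:excess}) gives $\sum_{j\notin H}|\Delta_j|\le\epsilon/\mu$. Let $V$ be the span of the columns of $A$ indexed by $H$. The set $\Pi_VK$ has width at most $2/\mu$. The matrix $A'=(I-\Pi_V)A$ has zero columns on $H$, so (\ref{eq:l1}) applies to $(I-\Pi_V)K$ with $\beta=\sqrt\epsilon/\mu$. Therefore
\[
G(K)^2\lesssim\mu^{-2}+1+\sqrt\epsilon/\mu\lesssim\mu^{-2}\le R^{2/3}\epsilon^{-1/3},
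\]
which completes (\ref{eq:target}). \qed

\paragraph{Proof of Theorem \ref{th:square}: lower bounds}
One family of distributions serves all three cases. Its parameters are an integer $1\le m\le d/2$ and reals $0<\eta\le\rho\le1$ and $0<a\le1/\sqrt{4m}$. Arrange $2m$ features in pairs $(i,+),(i,-)$, and set the other features to zero. For $\theta\in\{-1,1\}^m$, call feature $(i,\theta_i)$ \emph{good} and its partner \emph{bad}. Let $y$ and all $g_j$ be independent standard Gaussians, and put
\[
x_j=a(\rho_jy+g_j),\qquad
\rho_j=\begin{cases}\rho&\text{if $j$ is good},\\ \rho-\eta&\text{if $j$ is bad}.\end{cases}
\]
These distributions satisfy (\ref{eq:subg}).

Draw $\theta$ uniformly. Flipping $\theta_i$ changes the law of the sample by Kullback--Leibler divergence $n\eta^2$, as one sees by conditioning on the labels. Let $\zeta_i\in[-1,1]$ be computed from the learner's output, and let $U=\frac1m\sum_i\theta_i\zeta_i$. Pinsker's inequality gives $\E U\le\eta\sqrt{n/2}$. If $|U|\le u_0$ always, then Markov's inequality for $U+u_0$ yields
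\begin{equation}\label{eq:test}
n\le\frac{u_0^2}{50\eta^2}\quad\Longrightarrow\quad\Pr(U<u_0/2)\ge1-\frac{1.1}{1.5}>\frac14.
\end{equation}
In each case we show that $U<u_0/2$ forces excess risk above $\epsilon$. The learner then fails with probability above $1/4$ for some $\theta$.

\medskip\noindent\emph{The case $\alpha\le1$.}
Take $\epsilon\le50^{-3}$, $a^2=1/(4m)$ and $\eta^2=288\epsilon/m$. Weights on the zero features only add to the penalty, so we may discard them. In the variable $u=aw$,
\[
F=\Big(1-\sum_j\rho_ju_j\Big)^2+\|u\|^2+\frac{4m}{R^\alpha}\|u\|_q^2.
\]
We choose $m$ and $\rho$ so that the minimizer $u^*$ vanishes on the bad features and has a common value $h\ge\eta/6$ on the good ones.

For $\alpha<1$, take $m=\min\{\lfloor d/2\rfloor,\lfloor R^{\alpha/(1+\alpha)}\rfloor\}$ and $\rho=\eta$. Bad features have $\rho_j=0$ and receive weight zero. By strict convexity and symmetry, the good features share one weight. Minimizing over it gives
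\[
h=\frac{\eta}{1+m\eta^2+4m^{1+\alpha}/R^\alpha}\ge\frac\eta6.
\]

For $\alpha=1$, let $M=\min\{\sqrt{R/\epsilon},R^{2/3}\epsilon^{-1/3}\}\ge50$ and $m=\min\{\lfloor d/2\rfloor,\lfloor M/50\rfloor\}$. Put $\nu=4m^2/R$ and $\rho=\eta(1+\nu)$. The two terms of $M$ ensure that
\[
m\rho\eta=288\epsilon\,(1+4m^2/R)\le1,\qquad\rho\le\sqrt{288\epsilon}\,(1+4m^{3/2}/R)\le1.
\]
With $t=1-m\rho h$, the optimality conditions are $\rho t-h=\nu h$ on good features and $|(\rho-\eta)t|\le\nu h$ on bad ones. Both hold for $t=1/(1+m\rho\eta)$ and $h=\eta t\ge\eta/2$.

In either case, let $\zeta_i\in\{-1,1\}$ name the member of pair $i$ with the larger learned weight, and take $u_0=1$. A pair with $\zeta_i\ne\theta_i$ contributes at least $h^2/2$ to $\|\hat u-u^*\|^2$. If $U<1/2$, more than $m/4$ pairs are of this kind. By (\ref{eq:curv}), the excess risk is then at least
\[
\|\hat u-u^*\|^2>mh^2/8\ge m\eta^2/288=\epsilon.
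\]
So (\ref{eq:test}) gives $n^*(\epsilon)\gtrsim m/\epsilon$, which is the claimed bound.

\medskip\noindent\emph{The case $\alpha>1$.}
Take
\[
m=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\Big(\frac{R^\alpha}{4(\alpha-1)}\Big)^{\frac1{1+\alpha}}\Big\rfloor\Big\},\qquad a^2=(\alpha-1)\Big(\frac mR\Big)^\alpha\le\frac1{4m}.
\]
Here $m\ge1$ because $R^\alpha\ge3e^{\alpha-1}\ge4(\alpha-1)$, and so $m\asymp s$. Put $u_0=1-1/\alpha$, $\rho=1/\sqrt m$ and $\eta=16\epsilon/(u_0\sqrt m)$. For $\epsilon\le u_0/16$ we have $\eta\le\rho$.

Let $\psi(r)=a^2r^\alpha/(1+a^2r^\alpha)$. After division by $a$, the test measurement of feature $j$ is $\rho_jy$ plus independent Gaussian noise of precision $\psi(r_j)$. Consequently
\[
\min_wL(w,r)=\frac1{1+Q(r)},\qquad Q(r)=\sum_j\rho_j^2\,\psi(r_j).
\]
Differentiation shows that $\psi(r)/r$ is largest at $r=R/m$, where $\psi=u_0$. Hence $\sum_j\psi(r_j)\le mu_0$ for every allocation. The maximum of $Q$ is therefore $Q^*=m\rho^2u_0\le1$, attained by giving $R/m$ to each good feature.

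Let $\zeta_i=\psi(\hat r_{i,+})-\psi(\hat r_{i,-})$, so that $|U|\le u_0$. Let $\lambda=\rho^2-(\rho-\eta)^2\ge\rho\eta$. Then
\[
Q(\hat r)=\Big(\rho^2-\frac\lambda2\Big)\sum_j\psi(\hat r_j)+\frac{\lambda m}2U\le Q^*-\frac{\lambda m}2(u_0-U).
\]
If $U<u_0/2$, the excess risk is at least $(Q^*-Q(\hat r))/4>\rho\eta mu_0/16=\epsilon$. So (\ref{eq:test}) gives $n^*(\epsilon)\gtrsim m/\epsilon^2$. \qed

\end{document}
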